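\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{xspace,paralist,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand\binstretch{\textsc{Online Bin Stretching}\xspace}
\newcommand\algo{\textsc{Algorithm}\xspace}
\newcommand\adversary{\textsc{Adversary}\xspace}
\newcommand\vogame{\textsc{Volume Game}\xspace}
\newcommand\place{\textsc{Place}\xspace}

\title{Online Bin Stretching with Four, Five and Six Bins\\ without Computer Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

In \binstretch, items of size at most 1 are revealed one at a time,
with the promise that all of them can be packed into $m$ bins of size 1.
An online algorithm has $m$ bins of size $\alpha$
and must commit each item to a bin before it sees the next one.
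The aim is to make the \emph{stretching factor} $\alpha$ small.

The problem is due to Azar and Regev~\cite{AR},
whose algorithms include one with $\alpha=\frac{5m-1}{3m+1}$ for $3\le m\le 21$.
The optimal factor for two bins is $4/3$, by Kellerer et al.~\cite{KK}.
Böhm et al.\ obtained $11/8$ for three bins~\cite{B3} and $3/2$ for every $m$~\cite{BA},
and $139/93$ is now known for $m\ge 60000$~\cite{BL}.

No factor below $4/3$ is possible for any $m\ge2$~\cite{AR}.
Computer searches, begun by Gabay et al.~\cite{GA} and continued in~\cite{BO,LH},
have raised this lower bound to at least $19/14$ for $3\le m\le 8$.

Lieskovský~\cite{L1} used computer search for upper bounds
and reached $31/22$, $23/16$ and $19/13$ for four, five and six bins.
His proof evaluates a discretised game with the help of an ILP solver.
We prove the same three bounds by hand, with one explicit algorithm.

\begin{theorem}
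\binstretch has deterministic algorithms with stretching factor
$31/22$ for $m=4$, $23/16$ for $m=5$ and $19/13$ for $m=6$.
\end{theorem}

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Number of bins & 4 & 5 & 6\\
\hline
Earlier bound proved by hand & $19/13<1.462$ & $3/2$ & $3/2$\\
Bound of~\cite{L1}, proved here & $31/22<1.410$ & $23/16<1.438$ & $19/13<1.462$\\
Hours of search in~\cite{L1} & 51 & 33 & 27\\
\hline
\end{tabular}
\end{center}

We know of no earlier computer-free proof of any of these bounds.
A later version of the search~\cite{L2} gives the smaller factors
$1.393$, $1.410$ and $1.429$ (as tabulated in~\cite{BL}), which we do not prove.

We use only two consequences of the promise:
a bound on the total size of the items,
and a bound on their total weight for weights in $\{0,1,2\}$.
Section~\ref{sec:volume} finds states from which the first bound is enough.
Section~\ref{sec:strategy} uses the second to keep packing until such a state appears.
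The choice of when to use the last empty bin links the two.

Several ingredients come from earlier work.
Singling out the bins that still have room for any item goes back to~\cite{AR}.
A first phase that saves empty bins appears in~\cite{KK2,BA},
and weights similar to ours appear in~\cite{BA,BL}.
Steering towards \emph{good situations} is the method of~\cite{B3}.
Lemma~\ref{lem:rules} consists of standard First Fit estimates of the kind used there,
and Lemma~\ref{lem:main} extends the move in their Good Situation~6.

\section{Defining \vogame}\label{sec:volume}

We scale the instance so that the offline bins have size $k$
and the online bins have size $s$, and we ignore items of size 0.
Put $b=s-k$, $\lambda=s/2+b/4$ and $\mu=s/2+b/2$.
The algorithm also uses three thresholds $t$, $u$ and $v$.

\begin{center}
\begin{tabular}{|c|ccc|cc|ccc|}
\hline
$m$ & $k$ & $s$ & $b$ & $\lambda$ & $\mu$ & $t$ & $u$ & $v$\\
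\hline
4 & 22 & 31 & 9 & 17.75 & 20 & 8.25 & 14 & 17\\
5 & 16 & 23 & 7 & 13.25 & 15 & 7.5 & 11.25 & 12\\
6 & 13 & 19 & 6 & 11 & 12.5 & 7 & 9.5 & 9.5\\
\hline
\end{tabular}
\end{center}

In each row we have
\[
k=3b-5,\qquad s=4b-5,\qquad b<k-b\le u\le\lambda\le\mu\le k,\qquad t\le s/2,\qquad v\le 2b.
\]
We shall also need that each of the following six numbers is at least $mk$.

\begin{center}
\begin{tabular}{|l|ccc|}
\hline
 & $m=4$ & $m=5$ & $m=6$\\
\hline
$V_1=2s+t+(m-3)\lambda$ & 88 & 80 & 78\\
$V_2=s+u+(m-2)(s-u+b/2)$ & 88 & 80 & 78.5\\
$V_3=3s+(m-4)\lambda$ & 93 & 82.25 & 79\\
$V_4=3s-t+b/2+(m-4)\mu$ & 89.25 & 80 & 78\\
$V_5=s+v+(m-2)\mu$ & 88 & 80 & 78.5\\
$V_6=s+(b-5)+2b(m-1)$ & 89 & 81 & 80\\
\hline
$mk$ & 88 & 80 & 78\\
\hline
\end{tabular}
\end{center}

We use the same letter for an item and its size.
The \emph{load} of a bin is the total size of its items.
A bin is \emph{low} if its load is at most $b$.
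Thus empty bins are low, and any item fits into any low bin.

\vogame is played on a set of bins that may already contain items.
\adversary sends arbitrary items of size at most $k$,
and \algo packs them into these bins.
The set \emph{holds} $V$ if \algo has a strategy that gets stuck on an item $x$
only when $x$ plus the total load of the set exceeds $V$.
A state of all $m$ bins is \emph{won} if they hold $mk$.
A valid input has total size at most $mk$,
so from a won state \algo packs everything that remains.

\begin{lemma}\label{lem:rules}
Let $A$ be a low bin of load $a$, let $W$ be another bin, of any load $w$,
and let $X$ be a set of further bins that holds $V$. Then
\begin{compactenum}[(i)]
\item $\{W\}$ holds $s$,
\item $X\cup\{W\}$ holds $V+w$,
\item $X\cup\{W,A\}$ holds $V+s+a$,
\item $\{W,A\}$ holds $(3s+a)/2$.
\end{compactenum}
\end{lemma}

\begin{proof}
For (i), put every item into $W$. For (ii), never use $W$.
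For (iii) and (iv), put items into $W$ until one does not fit, and put that one into $A$.
The two loads now sum to more than $s+a$.
Continuing on $X$ gives (iii).
For (iv), continue by putting each item wherever it fits.
If $x$ fits nowhere when the loads are $w'$ and $a'$,
then $w'+x>s$, $a'+x>s$ and $w'+a'>s+a$.
Adding these gives $w'+a'+x>(3s+a)/2$.
\end{proof}

We use (i) and (ii) without comment from now on.
For $0\le a\le b$, an \emph{$a$-reserve} is a non-empty set of bins in which every bin,
with at most one exception, has load in $[a,b]$ or load at least $(s+a)/2$.
We only need $a=b/2$, where $(s+a)/2=\lambda$, and $a=5$, where $(s+a)/2=2b$.

\begin{lemma}\label{lem:reserve}
An $a$-reserve of $n$ bins holds $s+(n-1)(s+a)/2$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=1$ being clear.
Let $W$ be the exceptional bin, or any bin if there is no exception,
and let $A$ be another bin.
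If $A$ has load at least $(s+a)/2$, set it aside and apply induction.
Otherwise $A$ is low and has load at least $a$.
For $n=2$ use Lemma~\ref{lem:rules}(iv).
For $n\ge3$ use Lemma~\ref{lem:rules}(iii) and induction on the other $n-2$ bins.
\end{proof}

The next lemma lets a bin $P$ act like $A$ in Lemma~\ref{lem:rules}(iii) even if it is not low.
An item may then be too big for $P$, but such an item fills a low bin of the reserve well.

\begin{lemma}\label{lem:main}
Let $X$ be an $a$-reserve of $n$ bins with total load $L$, of which $j\ge1$ are low.
Let $W$ and $P$ be two further bins with loads $w$ and $p$, where $p\le(s+a)/2$.
Then $X\cup\{W,P\}$ holds the smaller of
\[
F=2s+p+(n-1)\frac{s+a}{2}
\qquad\text{and}\qquad
G=s+\max(w,p)+L+j(s-p).
\]
\end{lemma}

\begin{proof}
Put each item into $W$ if it fits, otherwise into $P$ if it fits,
and otherwise into one of the $j$ low bins of $X$, a different one each time.
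Stop when $P$ receives an item or when all $j$ bins have received one.
Items put into $X$ are larger than $s-p\ge(s-a)/2$, so $X$ remains an $a$-reserve.

If $P$ receives an item, then $W$ and $P$ have total load above $s+p$.
Continuing on $X$ by Lemma~\ref{lem:reserve} gives $F$.

Otherwise $X$ has received $j$ items larger than $s-p$.
The first of them, added to the current load of $W$, exceeds both $w+(s-p)$ and $s=p+(s-p)$.
So $W$ and $X$ have total load above $\max(w,p)+L+j(s-p)$.
Continuing on $P$ gives $G$.
\end{proof}

A \emph{stock} is a set of $m-2$ low bins, any two of which have total load above $b$.
Since $m-2\ge2$, its total load exceeds $(m-2)b/2$.
All its bins, except possibly the emptiest, have load above $b/2$,
so a stock is a $b/2$-reserve.

\begin{lemma}\label{lem:good}
Let $P$ and $Q$ be two bins with loads $p$ and $q$.
The state is won in each of the following cases.
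\begin{compactenum}[(a)]
\item $t\le p\le u$, and the other bins form a stock.
\item $p<t$ and $p+q>s$, and the other bins are an arbitrary bin $W$
and a set $X$ of $m-3$ bins, at least one of them low,
each with load in $[b/2,b]$ or at least $\mu$.
\item $p\ge v$ and $q=0$, and the other bins form a stock.
\end{compactenum}
\end{lemma}

\begin{proof}
Throughout, Lemma~\ref{lem:main} is applied with $a=b/2$.

(a) Take $W=Q$ and let $X$ be the stock.
Then $F\ge V_1$ because $p\ge t$,
and $G\ge s+p+(m-2)(s-p+b/2)\ge V_2$ because $p\le u$.

(b) Set $Q$ aside and apply Lemma~\ref{lem:main} to $X$, $W$ and $P$.
Since $p+q>s$, we have $q+F>V_3$.
Each low bin of $X$ contributes at least $b/2+s-p\ge\mu$ to $L+j(s-p)$,
and each other bin contributes at least $\mu$. As $q>s-t$,
\[
q+G\ \ge\ q+s+p+(b/2+s-p)+(m-4)\mu\ >\ V_4.
\]

(c) Fix an order of the stock from the emptiest bin to the fullest.
Put items larger than $s/2$ into the stock bins in this order, one per bin,
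and put items smaller than $t$ into $P$.
Every stock bin but the first keeps a load in $[b/2,b]$ or at least $\mu$.
Stop as soon as one of the following happens.
\begin{compactitem}
\item The last stock bin receives its item.
The bins other than $Q$ then have total load at least $v+(m-2)\mu$,
so all the bins together hold $V_5$.
\item An item $x<t$ does not fit into $P$. Put it into $Q$.
The last stock bin is still low, so (b) applies with $P$ and $Q$ exchanged
and with the first stock bin as $W$.
\item An item $x\in[t,s/2]$ arrives. Put it into $Q$.
Apply Lemma~\ref{lem:main} to the $m-2$ stock bins, the last of which is still low,
with $P$ and $Q$ in the roles of $W$ and $P$.
Then $F\ge V_1$.
Each stock bin contributes at least its original load plus $s/2$ to $L+j(s-x)$,
so $G\ge s+v+(m-2)\mu=V_5$.
\end{compactitem}
In all three cases the resulting state is won.
\end{proof}

\section{Algorithmic strategy}\label{sec:strategy}

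We now return to valid inputs.
An item $x$ is \emph{small} if $x\le b$, \emph{medium} if $b<x<k-b$,
and \emph{large} if $x\ge k-b$.
These items have \emph{weight} 0, 1 and 2, respectively.
In an offline bin, a large item can be accompanied only by small items,
and there are at most two medium items because $3b>k$.
Hence the input has total weight at most $2m$.

A bin is \emph{heavy} if its items have total weight at least 2.
A state is \emph{regular} if the following conditions hold.
\begin{compactenum}[(R1)]
\item Every bin is low or heavy, except for at most one \emph{waiting} bin,
which has weight 1 and load at most $2b$.
\item Any two non-empty low bins have total load above $b$.
\item If some bin is low, then some bin is empty.
\end{compactenum}
The initial state is regular.
Our basic move is the procedure \place, in which ties are broken arbitrarily.

\begin{algorithm}[ht]
\caption{Packing one item in a regular state}
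\begin{algorithmic}[1]
\Procedure{\place}{$x$}
\If{$x$ fits into a heavy bin} put it there
\ElsIf{$x$ is large} put it into the fullest low bin
\ElsIf{$x$ is medium}
  \If{there is a waiting bin} put $x$ there
  \ElsIf{there is no heavy bin} put $x$ into an empty bin
  \Else{} put $x$ into the fullest bin of load at most 5
  \EndIf
\ElsIf{there is a low bin} put $x$ into the fullest bin of load at most $b-x$
\Else{} put $x$ into the emptiest bin \label{line:last}
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:place}
Suppose that the state is regular and has a heavy bin or at least two empty bins.
Then \place packs the next item $x$ of a valid input, and the new state is regular or won.
\end{lemma}

\begin{proof}
We may assume that $x$ fits into no heavy bin, so all heavy bins have load above $s-x$.

Suppose that line~\ref{line:last} is reached.
Then $x$ is small and at least $m-1$ bins are heavy, with loads above $s-b=k$.
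So $x$ fits into the emptiest bin, and the state is won because the bins hold $(m-1)k+s$.

In the other cases, we first check that the chosen bin exists and has room for $x$,
and that (R1) and (R2) are preserved.
\begin{compactitem}
\item Let $x$ be large. Some bin is low,
since otherwise the total weight including $x$ would be at least $(2m-1)+2$.
The chosen bin becomes heavy.
\item Let $x$ be medium. A waiting bin has room for $x$, as $2b+(k-b)=s$, and becomes heavy.
If there is no waiting bin, then some bin is low,
since otherwise the total weight would be at least $2m+1$.
By (R3) some bin is empty, so the chosen bin exists.
It becomes the waiting bin, with load at most $5+(k-b)=2b$.
\item Let $x$ be small. By (R3) some bin is empty, so the chosen bin exists, and it stays low.
An empty bin is chosen only if $x$ would raise every non-empty low bin above $b$,
which preserves (R2).
\end{compactitem}

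It remains to show that the new state is won if it violates (R3).
In that case $x$ went into the only empty bin $P$, and some bin is still low.
By the hypothesis of the lemma, there was already a heavy bin $H$.
The item $x$ is not large, since $P$ would then have been the only low bin.

Let $x$ be medium. There was no waiting bin,
the remaining low bins have load above 5 by the choice of $P$,
and the heavy bins have load above $s-x>2b$.
So the $m-2$ bins other than $H$ and $P$ form a 5-reserve that contains a low bin.
Apply Lemma~\ref{lem:main} with $W=H$ and $p=x\in(b,2b)$.
Every bin of the reserve contributes more than $2b$ to $L+j(s-x)$,
and a low one more than $2b+5$. Using $s=4b-5$ and $b\le10$, we get
\[
F>2s+b+2b(m-3)=V_6,\qquad G>s+5+2b(m-1)\ge V_6.
\]

Let $x$ be small, so that $P$ is low.
Let $W$ be the waiting bin if there is one, and otherwise any bin other than $H$ and $P$.
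Each of the remaining $m-3$ bins is either non-empty and low, or has load above $s-x\ge k$.
By (R2) they form a $b/2$-reserve, which holds $s+(m-4)\lambda$ by Lemma~\ref{lem:reserve}.
The bins $W$ and $P$ add $s+x$ by Lemma~\ref{lem:rules}(iii), and $H$ adds more than $s-x$.
So all the bins together hold $V_3$.
\end{proof}

Lemma~\ref{lem:place} does not cover the case
in which only one empty bin is left before any bin is heavy.
To handle it, call a state \emph{critical} if it consists of
a stock, a bin $P$ of load $p\le u$ and an empty bin $Q$.

\begin{lemma}\label{lem:critical}
A critical state with $p\ge t$ is won.
In a critical state with $p<t$, the next item $x$ can be packed so that
the new state is critical, or won, or regular with a heavy bin.
\end{lemma}

\begin{proof}
The first claim is Lemma~\ref{lem:good}(a).
Let $p<t$, let $W$ be the emptiest stock bin, and follow the first case that applies.
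\begin{compactenum}
\item \emph{$x$ is large.}
If $x$ fits into $P$, put it there; then $P$ is heavy and the state is regular.
Otherwise put $x$ into $Q$ and apply Lemma~\ref{lem:good}(b).
\item \emph{$x\ge t$.}
Put $x$ into $Q$. As $x<k-b\le u$, Lemma~\ref{lem:good}(a) applies with $P$ and $Q$ exchanged.
\item \emph{$p+x\le u$ or $p+x\ge v$.}
Put $x$ into $P$, where it fits because $p+x<2t\le s$.
The new state is critical or is won by Lemma~\ref{lem:good}(c).
\item \emph{$u<p+x<v$.} Put $x$ into $Q$.
\end{compactenum}

We show that the last case gives a won state.
It occurs only for $m\in\{4,5\}$, since $u=v$ for $m=6$.
Rename $P$ and $Q$ so that their loads satisfy $q\le p<t$.
Then $p+q>u$, and $Q$ is low because $q<v/2\le b$.
Put items into $W$ until an item $y$ does not fit there.
If $y$ does not fit into $P$ either, put it into $Q$ and apply Lemma~\ref{lem:good}(b).
Otherwise put $y$ into $P$, so that $W$ and $P$ have total load above $s+p$.
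By Lemma~\ref{lem:rules}(iv) and (iii),
the other $m-2$ bins hold $(3s+q)/2$ if $m=4$ and $2s+q$ if $m=5$.
So all the bins together hold
\begin{align*}
\tfrac52s+p+\tfrac12q\ \ge\ \tfrac52s+\tfrac34(p+q)\ &>\ \tfrac52s+\tfrac34u=88 &&\text{if }m=4,\\
3s+p+q\ &>\ 3s+u=80.25 &&\text{if }m=5.
\end{align*}
Both values are at least $mk$.
\end{proof}

\begin{proof}[Proof of the Theorem]
Whenever one of the lemmas declares the state won,
\algo switches to the corresponding strategy for \vogame and packs the rest of the input.
Until then it proceeds as follows.

It starts with \place and continues for as long as Lemma~\ref{lem:place} applies.
Heavy bins stay heavy, and each item uses at most one empty bin.
So the lemma can cease to apply only in a regular state with exactly one empty bin $Q$,
reached without any bin ever being heavy.

If this state has a waiting bin, call it $P$.
It was started in an empty bin and contains just one medium item,
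so its load is below $k-b\le u$.
Otherwise let $P$ be any non-empty bin; its load is at most $b\le u$.
By (R1) and (R2), the other $m-2$ non-empty bins form a stock, so the state is critical.

\algo now follows Lemma~\ref{lem:critical}.
If this leads to a regular state with a heavy bin, it returns to \place,
and from then on Lemma~\ref{lem:place} applies until the state is won or the input ends.
Thus every item is packed and no load exceeds $s$.
The stretching factor is $s/k$,
which equals $31/22$, $23/16$ and $19/13$ for $m=4$, $5$ and $6$.
\end{proof}

\end{document}
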